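# Sharp mesh-independent exponents for the primal–dual hybrid gradient method on distributionally robust problems with Lipschitz moment constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Yuan, Zeng and Zhang solve distributionally robust optimization (DRO) problems by discretizing the support and running the primal–dual hybrid gradient (PDHG) method with constant steps. We determine how fast this scheme converges uniformly over fine dyadic grids of $[0,1]^d$. We assume bounded Lipschitz losses that are convex in the decision, Lipschitz moment constraints with a small fixed Slater margin, and a uniform initial distribution. If the steps are scaled to the grid but not to the number $k$ of iterations, the worst-case duality gap of the last iterate is $k^{-1/(2d+2)}$, up to a factor $O(\log^3k)$. The lower bound uses $O(\log k)$ variables and constraints. With the best constant steps, the order is exactly $k^{-1/(d+2)}$. Averaging doubles both exponents. The upper bounds also hold for Wasserstein balls of fixed positive radius.

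*Keywords:* Distributionally robust optimization; Discretization method; Primal–dual hybrid gradient; Mesh independence; Lower bounds

## 1. Introduction

Distributionally robust optimization (DRO) selects a decision that performs well under every distribution in an ambiguity set $\mathcal P$. The model goes back to Scarf [16] and reads

$$\min_{x\in X}\ \Phi(x):=\max_{P\in\mathcal P}\mathbb E_P[f(x,\xi)].\tag{1.1}$$

One line of work dualizes the inner problem, see, e.g., [7]. Another restricts the distributions to $N$ points of the support set [11,14,17]. Following the second line, Liu, Yuan, Zeng and Zhang [12] lift the discretized problem to a bilinear saddle-point problem, apply the PDHG method [2], and return its last iterate. They bound the discretization error by a multiple of the mesh width, and they use the convergence of PDHG for each fixed $N$. This leaves open how the iteration behaves as the grid is refined.

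The standard estimates deteriorate with $N$. With the best steps, they give a gap $O(\sqrt N/k)$ for the average of $k$ iterates [2] and $O(\sqrt{N/k})$ for the last iterate [13]. The order $k^{-1/2}$ is known to be tight for last iterates of PDHG and related methods [4,6,8,13]. Zhang, Ahmed and Lan [18] obtain a mild dependence on $N$ with different algorithms, which use entropy projections.

The obstacle to a uniform bound is that worst-case distributions are often atomic, so the limit problem may have no square-integrable saddle point. Comparison with a smoothed solution overcomes this kind of obstacle for averaged PDHG iterates, as in Jacobs et al. [10], and for proximal gradient methods, as in Chizat [5] and Chambolle and Tovey [3]. In particular, the exponent $1/(d+1)$ occurs in [5]. Our upper bound for the average adapts this idea. The idea does not by itself control the last iterate, whose gap is not monotone; see also [15] on splitting methods without a saddle point.

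In this paper, we determine the worst-case gap of the scheme in [12] on all sufficiently fine dyadic grids of $[0,1]^d$. The data are bounded and Lipschitz in $\xi$, the moment constraints have a small fixed Slater margin, and the initial distribution is uniform. The numbers of variables and constraints are unrestricted. The orders are as follows.

| Constant steps | Average | Last iterate |
|---|---|---|
| scaled to the grid, independent of $k$ | $k^{-1/(d+1)}$ | $k^{-1/(2d+2)}$, up to $\log^3k$ |
| best choice for the given $k$ and $N$ | $k^{-2/(d+2)}$ | $k^{-1/(d+2)}$ |

The main result is the upper right entry. Its lower bound is a problem on which the gap is $O(k^{-1/(d+1)})$ from iteration $k/2$ until iteration $k-7\sqrt k$, and then rises to almost the square root of that level. Late deterioration is known for optimistic multiplicative weights [1], through a different mechanism. Our examples also use slowly damped rotations, the usual source of last-iterate lower bounds [6,8,13].

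Throughout, $|\cdot|$ is the Euclidean norm and $\operatorname{proj}$ is the Euclidean projection. Distances in $\Xi=[0,1]^d$ are taken in the maximum norm. A dyadic number is one of $1,\frac12,\frac14,\dots$. The proofs are given in the appendices.

## 2. Description of the algorithm

In this section, we recall the scheme of [12] and state an upper bound that covers both types of ambiguity set.

### 2.1. The discretized DRO problem

For a dyadic number $h$, divide $\Xi$ into $N=h^{-d}$ cubes of side $h$, with centers $\hat\xi^1,\dots,\hat\xi^N$. Let $\mathcal P_N$ be the set of probability vectors on this grid that belong to $\mathcal P$, and put $F(x)=(f(x,\hat\xi^i))_{i\le N}$. The discretized problem minimizes $\Phi_N(x):=\max_{p\in\mathcal P_N}p^TF(x)$ over $X$. We denote its value by $\vartheta_N$, and the value of (1.1) by $\vartheta$. Accuracy is measured by

$$\operatorname{gap}(x,p):=\Phi_N(x)-\min_{x'\in X}p^TF(x').$$

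Within a factor of two, this is the tolerance $\epsilon_N$ in [12, (2.3)].

**Assumption 2.1.** The set $X\subset\mathbb R^n$ is compact and convex, with diameter at most $L$. The loss $f$ is continuous, convex in $x$ and $L$-Lipschitz in $\xi$, and $|f|\le L$.

The lifted problem is $\min_{s\in S}\max_{w\in W}p^Tt$, where

$$S=\{s=(x,t):\ x\in X,\ F(x)\le t\le t_{\max}\mathbf 1\},\qquad t_{\max}=\max|f|.$$

Here $W$ is a compact convex set of vectors $w=(p,\pi)$ whose first components form $\mathcal P_N$. The auxiliary component $\pi$ is needed only in Section 4.

### 2.2. PDHG on fine grids

Let $K(x,t)=(t,0)$, and let $\sigma,\tau>0$ satisfy $\sigma\tau<1$. Algorithm 2.1 of [12], run for a prescribed number $k$ of iterations, is

$$s_j=\operatorname{proj}_S(s_{j-1}-\tau K^Tw_{j-1}),\qquad w_j=\operatorname{proj}_W\big(w_{j-1}+\sigma K(2s_j-s_{j-1})\big).\tag{2.1}$$

It returns $(x_k,p_k)$. We write $(\bar x_k,\bar p_k)$ for the average of iterates $1,\dots,k$.

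The steps must depend on $N$. To see this, take $f(x,\xi)=x$, $X=[-1,1]$ and no constraints on the distribution, and start from $x_0=1$, $t_0=\mathbf 1$ and the uniform distribution. Then $x_j=1-j\tau/(N+1)$ as long as this number lies in $X$. We therefore put

$$\alpha:=\tau/N,\qquad \beta:=N\sigma,\qquad r:=(\beta k)^{-1/(d+1)}.$$

The next assumption says that feasible distributions can be spread out at little cost.

**Assumption 2.2.** There is a constant $C_0$ with the following property. For every $\lambda\in(0,1]$ and $w=(p,\pi)\in W$, some $w'=(p',\pi')\in W$ satisfies

$$N|w'|^2\le C_0\lambda^{-d},\qquad |(p-p')^TF(x)|\le C_0\lambda\quad\text{for all }x\in X.$$

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\sigma\tau<1$, $s_0\in S$ and $N|w_0|^2\le2$. There is a constant $C$, depending only on $L$ and $C_0$, such that for all $k\ge1$,*

$$\operatorname{gap}(\bar x_k,\bar p_k)\le C\Big(r+\frac1{\alpha k}\Big),\qquad \operatorname{gap}(x_k,p_k)\le C\Big(r+\sqrt{\frac r\alpha}+\frac1{\alpha\sqrt k}\Big).$$

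## 3. DRO with moment ambiguity set

In this section, $\mathcal P=\{P:\mathbb E_P[\psi_i(\xi)]\le0,\ i\in I\}$ for a finite set $I$, and $W=\mathcal P_N$. Let $\mathcal C(L,\gamma)$ be the class of problems such that

- Assumption 2.1 holds;
- each $\psi_i$ is $L$-Lipschitz;
- some distribution $P^\circ$ satisfies $\mathbb E_{P^\circ}[\psi_i]\le-\gamma<0$ for all $i\in I$.

These conditions imply the Slater and Lipschitz hypotheses of [12, Theorem 3.2].

**Proposition 3.1.** *If $Lh\le\gamma$, every problem in $\mathcal C(L,\gamma)$ satisfies Assumption 2.2, with $C_0$ depending only on $d,L,\gamma$.*

For the rest of this section, fix $L\ge4$ and $0<\gamma\le16^{-d}/128$. Start (2.1) from $s_0=(x_0,F(x_0))$ and $p_0=\mathbf 1/N$. For given $N,\sigma,\tau$, let $\mathcal G_k$ and $\bar{\mathcal G}_k$ be the suprema of $\operatorname{gap}(x_k,p_k)$ and $\operatorname{gap}(\bar x_k,\bar p_k)$ over all problems in $\mathcal C(L,\gamma)$ and all $x_0\in X$. A worst-case problem may thus depend on $k$, $N$ and the steps.

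**Theorem 3.1.** *Fix $\alpha,\beta>0$ with $\alpha\beta<1$, and let $\tau=N\alpha$ and $\sigma=\beta/N$. There are positive constants $c,C,k_0$, depending only on $d,L,\gamma,\alpha,\beta$, such that the following hold whenever $k\ge k_0$ and $h\le ck^{-1/(d+1)}$.*

*(a) $ck^{-1/(d+1)}\le\bar{\mathcal G}_k\le Ck^{-1/(d+1)}$.*

*(b) $ck^{-1/(2d+2)}(\log k)^{-3}\le\mathcal G_k\le Ck^{-1/(2d+2)}$.*

*(c) For some problem in $\mathcal C(L,\gamma)$ with $O(\log k)$ decision variables and moment constraints, and some $x_0\in X$,*

$$\operatorname{gap}(x_j,p_j)\le Ck^{-1/(d+1)}\quad\text{for }k/2\le j\le k-7\sqrt k,$$

*whereas*

$$\Phi(x_k)-\vartheta\ge ck^{-1/(2d+2)}(\log k)^{-3}.$$

By (c), the loss of accuracy affects the decision itself, evaluated in the true problem (1.1).

The example works as follows. Half of the probability collapses onto a set of volume about $r^d$. Euclidean steps remove mass from such a set slowly, so the distribution cannot respond promptly when a new scenario becomes the worst one. Meanwhile the decision variables oscillate with successively doubled frequencies. Like the digits of a binary counter, they peak together only near iteration $k$, and this makes a new scenario the worst one.

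The next theorem shows how much can be gained by tuning the steps.

**Theorem 3.2.** *There are positive constants $c,C$, depending only on $d,L,\gamma$, such that for every $k\ge1$:*

*(a) if $h\le ck^{-1/(d+2)}$, then $ck^{-1/(d+2)}\le\inf_{\sigma\tau<1}\mathcal G_k\le Ck^{-1/(d+2)}$;*

*(b) if $h\le ck^{-2/(d+2)}$, then $ck^{-2/(d+2)}\le\inf_{\sigma\tau<1}\bar{\mathcal G}_k\le Ck^{-2/(d+2)}$.*

*The upper bounds hold with $\alpha\beta=1/2$, where $\beta=k^{-1/(d+2)}$ in (a) and $\beta=k^{d/(d+2)}$ in (b). The lower bounds already hold for one decision variable, a loss affine in $x$, and three moment constraints.*

On the coarsest grids allowed in Theorem 3.2, the standard estimates give upper bounds of the same orders. The theorem shows that Lipschitz regularity does not improve these orders and that further refinement does not worsen them.

## 4. DRO with distance ambiguity set

Now let $\mathcal P$ be the Wasserstein ball of order one and radius $\varrho>0$ around the empirical distribution of $\xi^1,\dots,\xi^M\in\Xi$. As in [12, (4.3)], the set $W$ consists of the pairs $(p,\pi)\ge0$ with

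$$\sum_i\pi_{il}=\frac1M,\qquad\sum_l\pi_{il}=p_i,\qquad\sum_{i,l}\pi_{il}\|\hat\xi^i-\xi^l\|_\infty\le\varrho.$$

**Theorem 4.1.** *Let Assumption 2.1 hold, and let $h\le\varrho$ and $\sigma\tau<1$. Start (2.1) from $s_0\in S$, with $p_0$ and $\pi_0$ uniform. Then the bounds of Theorem 2.1 hold, with $C$ depending only on $d,L,\varrho$.*

## 5. Conclusions

For Lipschitz data with a Slater margin, the scheme of [12] converges uniformly over fine dyadic grids, provided it starts from the uniform distribution and its steps are scaled with $N$. For moment ambiguity sets, returning the last iterate instead of the average halves the worst-case exponent, both with fixed scaled steps and with the best constant steps.

These lower bounds concern iteration (2.1), not all algorithms for DRO. We have not proved lower bounds for Wasserstein balls. We also leave open the logarithmic factor in Theorem 3.1(b), and the exponent there when the number of decision variables is fixed.

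## Appendix A. Proofs of the upper bounds

In both appendices we use the inner product $\langle u,v\rangle=u^Tv/N$ and its norm $\|\cdot\|$. We multiply $W$ and all dual vectors by $N$ and keep their names, so that distributions are represented by their densities $Np$. The volume of a set is the fraction of grid points that it contains. Iteration (2.1) keeps its form, with $(\tau,\sigma)$ replaced by $(\alpha,\beta)$. We write it as $z_j=\mathcal Tz_{j-1}$, where $z=(s,w)$, and we put $\mathcal L(s,w)=\langle Ks,w\rangle=p^Tt$. Constants $c,C$ may change from line to line.

We first recall the proximal point form of PDHG [9]. Define

$$Uz=s/\alpha-K^Tw,\qquad Vz=w/\beta-Ks,\qquad\langle z,z'\rangle_\star=\langle Uz,s'\rangle+\langle Vz,w'\rangle.$$

Since $\|K\|\le1$ and $\alpha\beta<1$, this is an inner product, and

$$\sqrt\alpha\|Uz\|\le\|z\|_\star,\qquad\sqrt\beta\|Vz\|\le\|z\|_\star,\qquad\Big|\|z\|_\star-\frac{\|w\|}{\sqrt\beta}\Big|\le\frac{\|s\|}{\sqrt\alpha}.\tag{A.1}$$

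Put $u_j=U(z_j-z_{j-1})$, $v_j=V(z_j-z_{j-1})$, $\delta_j=\|z_j-z_{j-1}\|_\star$ and $\mathcal L_j=\mathcal L(s_j,w_j)$. For $j\ge1$ and $z\in S\times W$, the optimality conditions of the two projections read

$$\mathcal L_j-\mathcal L(s,w_j)\le\langle u_j,s-s_j\rangle,\qquad\mathcal L(s_j,w)-\mathcal L_j\le\langle v_j,w-w_j\rangle.\tag{A.2}$$

Their sum is

$$\mathcal L(s_j,w)-\mathcal L(s,w_j)\le\langle z_j-z_{j-1},z-z_j\rangle_\star=\tfrac12\big(\|z-z_{j-1}\|_\star^2-\|z-z_j\|_\star^2-\delta_j^2\big).\tag{A.3}$$

Applying (A.3) to steps from two arbitrary points $z,z'$, each tested at the output of the other, gives

$$\|\mathcal Tz-\mathcal Tz'\|_\star^2+\|(z-\mathcal Tz)-(z'-\mathcal Tz')\|_\star^2\le\|z-z'\|_\star^2.\tag{A.4}$$

In particular, $\delta_j$ is nonincreasing, and $\sum_{j>m}\|u_j-u_{j-1}\|^2\le\delta_m^2/\alpha$ for $m\ge1$.

### A.1. Proof of Theorem 2.1

The gap is at most $2L$, so assume $r\le1$. Put $\Lambda^2=1/\alpha+kr$. Note that $r^{-d}/\beta=kr$, and that $S$ has diameter at most $3L$ in the norm $\|\cdot\|$.

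For $w\in W$, let $w'$ be given by Assumption 2.2 with $\lambda=r$. Since $t_j\ge F(x_j)$,

$$\mathcal L(s_j,w')\ge p^TF(x_j)-Cr,\qquad\|w'\|+\|w_0\|\le C\sqrt\beta\,\Lambda.\tag{A.5}$$

*The average.* Sum (A.3) over $j\le k$ with $z=((x,F(x)),w')$. By (A.5) and convexity,

$$p^TF(\bar x_k)-\bar p_k^TF(x)\le Cr+C\Lambda^2/k$$

for all $p\in\mathcal P_N$ and $x\in X$. This is the first bound.

*Size of the dual iterates.* Take $(x,w)$ to be a saddle point of the discretized problem, and form $z$ in the same way. Then

$$\mathcal L(s_j,w')\ge\vartheta_N-Cr,\qquad \mathcal L((x,F(x)),w_j)\le\vartheta_N.$$

Hence (A.3) gives $\|z_j-z\|_\star\le C\Lambda$ for $j\le k$. It follows that $\delta_1\le C\Lambda$ and $\|w_j\|\le C\sqrt\beta\Lambda$. Inserting these comparison points, and then general ones, in (A.2) yields

$$|\mathcal L_j-\vartheta_N|\le C(r+\Lambda\delta_j),\qquad\operatorname{gap}(x_j,p_j)\le C(r+\Lambda\delta_j)\qquad(1\le j\le k).\tag{A.6}$$

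*The residual.* The usual estimate $\delta_k\le C\Lambda/\sqrt k$ is too weak for (A.6). We improve it by using the boundedness of $S$, in the manner of the virial theorem of mechanics.

Let $j\ge2$. Use the second inequality of (A.2) at step $j$ with $w=w_{j-1}$, and the first at step $j-1$ with $s=s_j$. This gives

$$\mathcal L_j-\mathcal L_{j-1}\ge\langle v_j,w_j-w_{j-1}\rangle-\langle u_{j-1},s_j-s_{j-1}\rangle,$$

that is,

$$\delta_j^2\le\mathcal L_j-\mathcal L_{j-1}+\langle u_j+u_{j-1},s_j-s_{j-1}\rangle.$$

Sum over $m<j\le2m$, where $2m\le k$. By summation by parts, the inner products add up to

$$2\langle u_{2m},s_{2m}-s_m\rangle-\sum_{j=m+1}^{2m}\langle u_j-u_{j-1},s_j+s_{j-1}-2s_m\rangle\le C\delta_m\sqrt{m/\alpha}.$$

With (A.6) we obtain

$$m\delta_{2m}^2\le C\big(r+\Lambda\delta_m+\delta_m\sqrt{m/\alpha}\big).$$

Put $\kappa_m=\Lambda/m+(\alpha m)^{-1/2}$. Then $r/m\le\kappa_m^2$ and $\kappa_m\le2\kappa_{2m}$, so

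$$(\delta_{2m}/\kappa_{2m})^2\le C(1+\delta_m/\kappa_m).$$

Since $\delta_1\le C\kappa_1$, induction gives $\delta_m\le C\kappa_m$ for every power of two $m\le k$. By monotonicity, $\delta_k\le C\kappa_k$. Now (A.6) bounds the gap by $C(r+\Lambda^2/k+\Lambda/\sqrt{\alpha k})$, which gives the second bound. ∎

### A.2. Proofs of Proposition 3.1 and Theorem 4.1

Rounding $P^\circ$ to the grid gives a vector $p^\circ$ with Slater margin $\gamma/2$. Let $a$ be the largest dyadic number not exceeding $\lambda\min\{1,\gamma/(2L)\}$. If $a\le h$, take $p'=p$, since $N|p|^2\le N\le a^{-d}$.

Otherwise, obtain $p'$ by averaging $(1-\lambda)p+\lambda p^\circ$ over each dyadic cube of side $a$. Then every moment is at most $-\lambda\gamma/2+La\le0$, and expected losses change by at most $3L\lambda$. Moreover $Np'\le a^{-d}$, so $N|p'|^2\le a^{-d}$. This proves Proposition 3.1.

In the Wasserstein case, the plan that sends each sample to a nearest grid point costs at most $\varrho/2$. Mix $\pi$ with this plan and average each column as above, with $\varrho$ in place of $\gamma/L$. Averaging raises the cost by at most $a$. Every element of $W$ satisfies $|\pi|\le|p|$, so Assumption 2.2 holds and Theorem 2.1 applies. ∎

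## Appendix B. Proofs of the lower bounds

The upper bounds in Theorems 3.1(a),(b) and 3.2 follow from Theorem 2.1 and Proposition 3.1. For the lower bounds, we first build a family of problems on which (2.1) can be solved exactly. Put $b=16^{-d}/64$ and assume $h\le b/2$. Functions on $\Xi$ are identified with their grid values.

### B.1. A concentrating family of densities

Let $\Xi_-=\{\xi_1<\frac12\}$, $\Xi_+=\{\xi_1>\frac12\}$ and $Q=\{\xi_1\le\frac14\}$. Define

$$\psi(\xi)=\max\{-\tfrac18,\min\{\tfrac18,\xi_1-\tfrac12\}\},\qquad g=\psi-D,$$

where $D$ is of one of two types:

- **(I)** $D(\xi)=\operatorname{dist}(\xi,Q\cup B)$, where $B=[1-\rho,1]^d$ and $\rho\in[h,4b]$ is dyadic;
- **(II)** $D(\xi)=\min\{\operatorname{dist}(\xi,Q\cup\{\mathbf 1\}),\ 3r+|\xi_1-\frac34|\}$.

In both cases $D$ is $1$-Lipschitz, and $D\ge\frac18$ on the band $|\xi_1-\frac12|\le\frac18$. Outside this band, $\psi=\pm\frac18$ on $\Xi_\pm$.

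For $T>0$, let $w[T]=T(\ell_\pm(T)-D)_+$ on $\Xi_\pm$, where the levels $\ell_\pm(T)$ give mass $\frac12$ to each half. The levels are continuous and decreasing in $T$, while $T\ell_\pm(T)$ is nondecreasing and at least $1$. In particular, $w[T]\ge1$ wherever $D=0$.

For dyadic $a\in[h,\frac14]$, each half contains a dyadic cube of side $a$ on which $D\le a$. Therefore

$$\ell_\pm(T)\le a+\frac1{2Ta^d}.\tag{B.1}$$

Taking $a=1/16$ shows that $\ell_\pm(T)\le\frac18$ for $T\ge T_*:=8\cdot16^d$. For such $T$, the density $w[T]$ vanishes on the band, and $\langle\psi,w[T]\rangle=0$. At $T=0$ we set $w[T]=0$ and $T\ell_\pm(T)=0$.

**Lemma B.1.** *Let $T<T'$ belong to $\{0\}\cup[T_*,\infty)$. Then*

$$w[T]+(T'-T)g-w[T']=\text{const}+\lambda\psi-\Gamma,$$

*where $\lambda\ge(T'-T)/2$, $\Gamma\ge0$, and $\Gamma=0$ wherever $w[T']>0$.*

*Proof.* Put $\nu_\pm=T'\ell_\pm(T')-T\ell_\pm(T)$. The monotonicity properties give $0\le\nu_\pm\le(T'-T)/8$.

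Let $E=w[T]-(T'-T)D-w[T']$. On $\Xi_\pm$, this is a nonincreasing function of $D$, equal to $-\nu_\pm$ when $D\le\ell_\pm(T')$. On the band, $E\le-(T'-T)/8\le-\max\nu_\pm$. Hence

$$E\le-\tfrac12(\nu_++\nu_-)-4(\nu_+-\nu_-)\psi$$

everywhere, with equality where $w[T']>0$. Take $\lambda=T'-T-4(\nu_+-\nu_-)$. ∎

Pairing this identity with $w[T']-w[T]$ shows that $\langle D,w[T]\rangle$ is nonincreasing for $T\ge T_*$. Also, $w[T_*]\le16^d$, and $\Xi_+\cap\{D<4b\}$ has volume at most $16b$. This set therefore carries mass at most $\frac14$, which gives $\langle D,w[T_*]\rangle\ge b$.

Let $T_1$ be the least $T\ge\max\{T_*,\beta\}$ with $\langle D,w[T]\rangle\le b$, and put $T_j=T_1+(j-1)\beta$. By (B.1) with $a=b/2$, the number $T_1$ exists and $\beta j\le T_j\le\beta j+C$. Moreover,

$$T_1=\beta\quad\text{or}\quad\langle D,w[T_1]\rangle=b.\tag{B.2}$$

### B.2. Adding oscillations

Let $R$ be a dyadic slab $\{la\le\xi_1\le(l+1)a\}\subset Q$, or, in type (I), the cube $B$ with $a=\rho$. Assume $a\ge4h$. Split $R$ along the first coordinate into halves $R^\pm$, and define the *dipole*

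$$e_R(\xi)=\operatorname{dist}(\xi,\mathbb R^d\setminus R^+)-\operatorname{dist}(\xi,\mathbb R^d\setminus R^-).$$

It is $1$-Lipschitz, vanishes outside the interior of $R$, and is odd about the middle of $R$. It satisfies $|e_R|\le a/4$, and $|e_R|\ge a/8$ on at least a fraction $2^{-d}$ of the grid points in $R$. Thus $\|e_R\|^2$ is of order $a^2\operatorname{vol}(R)$.

Let $\phi_1,\dots,\phi_n,\zeta_1,\dots,\zeta_n$ be dipoles on boxes with disjoint interiors, with every $\phi_i$ supported in $Q$. Given $\epsilon_i\in(0,1]$, consider

$$X=[-A,A]^n,\quad A=\frac1{6n},\qquad f_0(x,\xi)=g(\xi)+\sum_ix^i\big(\phi_i(\xi)+\epsilon_i\zeta_i(\xi)\big),\tag{B.3}$$

with the $2n+1$ moment functions $\psi\pm\phi_i$ and $-g-b$. The distribution with masses $\frac12+2b$ at $0$ and $\frac12-2b$ at $\mathbf 1$ has Slater margin $b/2\ge\gamma$. The loss is $3$-Lipschitz, and the problem belongs to $\mathcal C(L,\gamma)$.

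We will use the fact that $\lambda\psi+\sum_ic_i\phi_i$ is a nonnegative combination of the functions $\psi\pm\phi_i$ whenever $\sum_i|c_i|\le\lambda$. In particular, $\mathbb E_P[\psi]\le0$ on $\mathcal P$.

Put $\mu_i=1/N+\|\phi_i\|^2+\epsilon_i^2\|\zeta_i\|^2$. Starting from $x_0\in X$ and $y_0=0$, define

$$x_j^i=x_{j-1}^i-\frac{\alpha\epsilon_i\|\zeta_i\|^2}{\mu_i}y_{j-1}^i,\qquad y_j^i=y_{j-1}^i+\beta\epsilon_i(2x_j^i-x_{j-1}^i).\tag{B.4}$$

Let $\theta_i\in(0,\pi/2)$ satisfy $\sin^2\theta_i=\alpha\beta\epsilon_i^2\|\zeta_i\|^2/\mu_i$. The recursion has eigenvalues $e^{\pm\mathrm i\theta_i}\cos\theta_i$, and its solution is

$$x_j^i=x_0^i\cos^{j-1}\theta_i\,\cos((j-1)\theta_i),\qquad y_j^i=x_0^i\frac{\beta\epsilon_i}{\sin\theta_i}\cos^{j-1}\theta_i\,\sin(j\theta_i).\tag{B.5}$$

In particular, $x_j\in X$ and $|x_j^i-x_{j-1}^i|\le A\theta_i$.

**Lemma B.2.** *Suppose that $|x_j^i-x_{j-1}^i|\le\alpha$ and $|y_j^i\zeta_i|\le\frac12w[T_j]$ for all $i$ and $1\le j\le k$. Then the PDHG iterates for (B.3), started from $(x_0,F_0(x_0))$ and the uniform density $w_0=1$, are*

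$$s_j=(x_j,F_0(x_j)),\qquad w_j=w[T_j]+\sum_iy_j^i\zeta_i\qquad(1\le j\le k).$$

*Moreover, $s_{j-1}-\alpha K^Tw_{j-1}-s_j$ is normal to $\{(x,t):t\ge F_0(x)\}$ at $s_j$.*

*Proof.* We check the optimality conditions of both projections. The dipoles are orthogonal to each other and to $1$, $\psi$, $D$ and $w[T]$, because these four functions are constant on each box.

For the primal step, the multiplier of $t\ge F_0(x)$ is

$$F_0(x_j)-F_0(x_{j-1})+\alpha w_{j-1}.$$

It is nonnegative: the difference of losses vanishes outside the boxes, and on the boxes it is at most $\alpha/16$ in absolute value while $w_{j-1}\ge\frac12$. Stationarity in $x$ is the first equation of (B.4). The remaining constraints of $S$ hold at $s_j$.

For the dual step, $w_j$ belongs to $W$, has the same support as $w[T_j]$, and makes all constraints $\psi\pm\phi_i$ active. Put $\hat x=2x_j-x_{j-1}$, so that $\sum_i|\hat x^i|\le\frac12$. For $j\ge2$, Lemma B.1 gives

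$$w_{j-1}+\beta F_0(\hat x)-w_j=\text{const}+\lambda\psi+\beta\sum_i\hat x^i\phi_i-\Gamma,\qquad\lambda\ge\beta/2.$$

The right-hand side is normal to $W$ at $w_j$.

For $j=1$, use Lemma B.1 with $(T,T')=(0,T_1)$. The same identity holds with the additional term $(T_1-\beta)(-g-b)$. This term is also normal to $W$ at $w_1$, by (B.2). ∎

### B.3. Proof of Theorem 3.1

Here constants may depend on $\alpha$ and $\beta$, and $k$ is large. We may assume $h\le r$. By (B.1) with $a\in[r,2r)$,

$$\ell_\pm(T_j)\le3r\qquad(j\ge k/2).\tag{B.6}$$

**Part (a).** Use type (I), $n=1$, dipoles on the two halves of $Q$, and $x_0=0$. Lemma B.2 gives $x_j=0$ and $w_j=w[T_j]$. For $j\le k$ we have $w_j\le3rT_k\le Cr^{-d}$.

Choose a dyadic $\rho$ of order $r$, small enough that the cube $\Xi_+\cap\{D<\rho\}$, of volume $(2\rho)^d$, always carries mass at most $\frac14$. The hypothesis on $h$ allows $h\le\rho$. Then $\langle g,w_j\rangle\le-\rho/4$ for $1\le j\le k$, while $\Phi_N(0)=0$. The gap of the average is therefore at least $\rho/4$.

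**Parts (b) and (c).** Use type (II).

*Step 1: oscillations that align once.* Put $\theta_i=2^{i-1}\pi/(k-1)$, and let $n$ be the largest index with $k\theta_n^2\le\frac14$. Then $n$ is of order $\log k$, and $\theta_n>1/(4\sqrt k)$.

Place all $2n$ dipoles on slabs in $Q$ of equal width, of order $1/n$. Their common norm $\nu$ is of order $n^{-3/2}$, so $1/N\le\nu^2$ and $\mu_i\le3\nu^2$. We can therefore choose $\epsilon_i\le Ck^{-1/2}$ that produce the angles $\theta_i$.

Take $x_0=A(-1,1,\dots,1)$. By (B.5), $|y_j^i|\le A\sqrt{3\beta/\alpha}\le1$, and also $A\theta_i\le\alpha$. Thus Lemma B.2 applies. Denote the resulting trajectory by $\tilde x_j,\tilde w_j$. It satisfies

$$\tilde x_j^i=A\cos^{j-1}\theta_i\,\cos((k-j)\theta_i).$$

For $1\le j\le k$ we have $\sum_i(1-\cos^{j-1}\theta_i)\le\sum_ik\theta_i^2/2\le\frac16$.

If $j\ge1$ and $k-j\ge7\sqrt k$, then $(k-j)\theta_1\le\pi$ and $(k-j)\theta_n\ge\pi/2$. Since the angles double, some $(k-j)\theta_i$ lies in $[\pi/2,\pi]$. Consequently, the convex function

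$$\Pi(x)=\Big(\frac1A\sum_ix^i-n+\frac12\Big)_+$$

satisfies

$$\Pi(\tilde x_j)=0\quad(0\le j\le k-7\sqrt k),\qquad\Pi(\tilde x_k)\ge\tfrac13,\qquad\Pi\le\tfrac12\ \text{on }X.\tag{B.7}$$

*Step 2: the problem.* Let $\chi(\xi)=(1-8|\xi_1-\frac34|)_+$. Keep $X$ and the moment constraints, and take the loss

$$f(x,\xi)=f_0(x,\xi)+\eta\,\Pi(x)\chi(\xi),\qquad\eta=c_1\sqrt r\,n^{-3},$$

where the small constant $c_1$ is fixed in Step 4. As $\eta\le\frac14$, this problem belongs to $\mathcal C(L,\gamma)$. From now on, $S$, $\mathcal T$ and $z_j=((x_j,t_j),w_j)$ refer to it.

We compare $z_j$ with $\tilde z_j=(\tilde s_j,\tilde w_j)$, where $\tilde s_j=(\tilde x_j,F(\tilde x_j))$. Note that $z_0=\tilde z_0$. Writing $\eta_j=\eta\Pi(\tilde x_j)$, we have

$$0\le\eta_j\le\eta/2,\qquad|\eta_j-\eta_{j-1}|\le\eta\sum_i\theta_i\le\eta/\sqrt k.$$

*Step 3: the comparison sequence is almost a trajectory.* Since $F\ge F_0$, we have $S\subset\{t\ge F_0(x)\}$. Lemma B.2 and (B.7) therefore give $\mathcal T\tilde z_{j-1}=\tilde z_j$ for $j\le k-7\sqrt k$.

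Now let $k-7\sqrt k<j\le k$. By (B.6), the parts of $\tilde w_{j-1}$ and $\tilde w_j$ in $\Xi_+$ are supported in

$$Z=\{\xi:\|\xi-\mathbf 1\|_\infty<3r\}.$$

This set has volume at most $(4r)^d$. Moreover, $\chi$ vanishes on $Z$ and on $\Xi_-$.

The $t$-component of the normal vector in Lemma B.2 thus vanishes wherever $\chi>0$. That vector is therefore also normal to $S$ at $\tilde s_j$. It differs from $\tilde s_{j-1}-\alpha K^T\tilde w_{j-1}-\tilde s_j$ by $(0,(\eta_j-\eta_{j-1})\chi)$. Since projections are nonexpansive, the primal part of $\mathcal T\tilde z_{j-1}$ is within $\eta/\sqrt k$ of $\tilde s_j$.

It follows that the dual part is within $2\beta\eta/\sqrt k$ of

$$w'=\operatorname{proj}_W\big(\tilde w_{j-1}+\beta F_0(2\tilde x_j-\tilde x_{j-1})+\beta(2\eta_j-\eta_{j-1})\chi\big).$$

Without the last term, this projection is $\tilde w_j$. Firm nonexpansiveness and $\langle\chi,\tilde w_j\rangle=0$ give

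$$\|w'-\tilde w_j\|^2\le\beta\eta\langle\chi,w'\rangle.$$

Because $\langle\psi,w'\rangle\le0$, the set $\{\psi=\frac18\}$ has mass at most $\frac12$ under $w'$. It contains the disjoint sets $Z$ and $\{\chi>0\}$, and $Z$ has mass exactly $\frac12$ under $\tilde w_j$. Hence

$$\langle\chi,w'\rangle\le\langle1_Z,\tilde w_j-w'\rangle\le(4r)^{d/2}\|w'-\tilde w_j\|.$$

Together these inequalities give $\|w'-\tilde w_j\|\le\beta\eta(4r)^{d/2}$.

We conclude that $\|\mathcal T\tilde z_{j-1}-\tilde z_j\|_\star\le C\eta(k^{-1/2}+r^{d/2})$. There are $O(\sqrt k)$ such steps, and $\mathcal T$ is nonexpansive by (A.4). The norm $\|\cdot\|_\star$ is equivalent to $\|\cdot\|$ with constants depending only on $\alpha,\beta$. Since $kr^d=1/(\beta r)$, we obtain

$$\|t_k-F(\tilde x_k)\|\le C\eta/\sqrt r.\tag{B.8}$$

*Step 4: the error at iteration $k$.* The constraint $t_k\ge F(x_k)$ gives

$$t_k-F(\tilde x_k)\ge(x_k^i-\tilde x_k^i)\phi_i$$

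on the slab of $\phi_i$. As $\phi_i$ is odd, the positive part of the right-hand side has norm $|x_k^i-\tilde x_k^i|\nu/\sqrt2$. So (B.8) implies $|x_k-\tilde x_k|\le C\eta/(\nu\sqrt r)$, and

$$|\Pi(x_k)-\Pi(\tilde x_k)|\le\frac{\sqrt n}{A}|x_k-\tilde x_k|\le\frac{Cn^3\eta}{\sqrt r}=Cc_1.$$

Fix $c_1$ so that this is at most $\frac1{12}$. Then $\Pi(x_k)\ge\frac14$.

Put mass $\frac12$ uniformly on the grid points of $Q$, and mass $\frac12$ on a grid point with $|\xi_1-\frac34|=h/2$. At that point, $D\le4r\le b$ and $\chi\ge\frac12$. This distribution is feasible, so for large $k$,

$$\Phi(x_k)\ge\Phi_N(x_k)\ge\eta/16-2r\ge\eta/32.$$

On the other hand, $f(0,\cdot)=g\le\psi$, so $\vartheta_N\le\vartheta\le0$. This proves the lower bounds in (b) and (c).

*Step 5: the earlier iterates.* Let $k/2\le j\le k-7\sqrt k$. Then $z_j=\tilde z_j$ and $\Pi(x_j)=0$. The expectation of $\psi+\sum_ix_j^i\phi_i$ is nonpositive on $\mathcal P$, so $\Phi_N(x_j)\le\max_i\epsilon_i$. By (B.6),

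$$\langle F(x),w_j\rangle\ge-3r-\max_i\epsilon_i\quad\text{for all }x\in X.$$

Since $\epsilon_i\le Ck^{-1/2}\le Cr$, the gap is at most $Cr$. ∎

### B.4. Proof of Theorem 3.2

Let $\alpha,\beta>0$ with $\alpha\beta<1$ be arbitrary. Constants now depend only on $d$. Put $\Theta=k^{-1/2}$ for (a) and $\Theta=1/k$ for (b). Let $\rho$ be the largest dyadic number not exceeding $\min\{4b,\Theta^{2/(d+2)}\}$. The hypothesis on $h$ allows $h\le\rho/8$. It suffices to find a problem with gap at least $c\rho$.

Use (B.3) with type (I), $n=1$, $\phi=e_Q$ and $\zeta=e_B$. Then $\mu$ is of order $1$ and $\|\zeta\|^2$ is of order $\rho^{d+2}$. Hence $\theta$ is of order $\epsilon\sqrt{\alpha\beta}\,\rho^{(d+2)/2}$. Choose $\epsilon$ to be a constant small enough that $\theta\le\Theta/4$.

If $k\theta>\pi/4$, which can happen only in (a), decrease $\epsilon$ until $k\theta$ first lies in $\pi/4+\pi\mathbb Z$. This divides $\theta$ by at most $5$, so $\epsilon$ stays bounded below by a positive constant. Since $\cos^{k-1}\theta\ge31/32$, formula (B.5) now gives

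$$|x_k|\ge\tfrac12|x_0|,\qquad|y_k|\ge\tfrac14\max_{j\le k}|y_j|.\tag{B.9}$$

In (b) we have $k\theta\le\frac14$ and $\sin(j\theta)\ge(j/k)\sin(k\theta)$. Thus (B.9) then also holds with the averages $\bar x_k,\bar y_k$ on the left.

Let $x_0$ be the largest number in $(0,A]$ for which $\max_{j\le k}|y_j|\le c_2\rho^{-d-1}$. Here $c_2\le2^{-d}$ is small enough that (B.4) gives $|x_j-x_{j-1}|\le\alpha$.

We check the other hypothesis of Lemma B.2. On $B$, we have $w[T_j]=T_j\ell_+(T_j)$ and $|\zeta|\le\rho/4$.

- If $\ell_+(T_j)\ge\rho$, then $w[T_j]\ge\beta j\rho$ on $B$, while (B.4) gives $|y_j|\le\beta j/2$.
- If $\ell_+(T_j)<\rho$, the mass in $\Xi_+$ lies in a cube of side $2\rho$. Then $w[T_j]\ge\frac12(2\rho)^{-d}$ on $B$, while $|y_j\zeta|\le\frac14(2\rho)^{-d}$.

In both cases $|y_j\zeta|\le\frac12w[T_j]$, so the lemma applies.

Put mass $\frac12$ uniformly on the grid points of $Q$, and mass $\frac12$ on a grid point of $B$ that maximizes $x\zeta$. This shows that $\Phi_N(x)\ge\epsilon\rho|x|/16$. Let $w$ be any average of $w_1,\dots,w_k$, and let $p$ and $y$ be the corresponding averages. Then

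$$\min_{x'\in X}\langle F_0(x'),w\rangle=-\langle D,w\rangle-A\epsilon\|\zeta\|^2|y|.$$

Therefore

$$\operatorname{gap}(x,p)\ge c\big(\rho|x|+\rho^{d+2}|y|\big).$$

By the choice of $x_0$, either $x_0=A=\frac16$ or $\max_{j\le k}|y_j|=c_2\rho^{-d-1}$. In either case, (B.9) gives a gap of at least $c\rho$, for the last iterate in (a) and for the average in (b). ∎
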